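# Accelerated proximal envelopes beyond coordinate smoothness: application to the sparse SoftMax problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the running time of minimizing a SoftMax function of $n$ variables whose matrix has at most $s$ nonzeros per column and may have dense rows. For bounded entries, smoothing parameter $\gamma$ and initial distance $R$, the Catalyst-accelerated coordinate method reaches accuracy $\varepsilon$ in time $\widetilde O(snR/\sqrt{\gamma\varepsilon})$. We obtain
$$\widetilde O\big(sn+s^{4/3}n(R/\gamma)^{2/3}+s^{3/2}\sqrt n\,R/\sqrt{\gamma\varepsilon}\big).$$
The accuracy-dependent term is thus smaller by a factor $\sqrt{n/s}$. For the unsmoothed maximum, the term linear in $n$ grows as $\varepsilon^{-2/3}$ instead of $\varepsilon^{-1}$. The main tool is an inner method with $\widetilde O(s)$ operations per iteration. It minimizes a sparse quadratic plus arbitrary separable convex terms in time governed by the sum of the singular values.

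**Keywords:** accelerated proximal method, Catalyst, coordinate method, nuclear norm, SoftMax, LogSumExp.

## 1. Introduction

A proximal envelope [2, 3] reduces a convex problem to a short sequence of regularized ones, and leaves one free to choose an inner method with cheap iterations. Pasechnyuk, Anikin and Matyukhin [1] used this freedom for the function
$$f(x)=\gamma\ln\sum_{j=1}^m\exp\Big(\frac{[Ax]_j+c_j}{\gamma}\Big)-\langle b,x\rangle,\qquad x\in\mathbb R^n. \tag{1}$$
It arises as the dual of entropy-linear programming and as a smoothed maximum. We allow offsets $c_j$.

Suppose that each column $a_i$ of $A$ has at most $s$ nonzeros, while the rows $A_j$ may be dense. A coordinate step then costs $O(s)$, and the standard coordinate Lipschitz constants are $L_i=\|a_i\|_\infty^2/\gamma$. The accelerated coordinate method [4, 5] needs $O(\sum_i\sqrt{L_i}\,R/\sqrt\varepsilon)$ steps. However, every step moves all coordinates, and the usual lazy representation [6] does not maintain the sum under the logarithm. The envelope of [1] restores the cost $O(s)$ and runs in time $\widetilde O(s\sqrt{n\sum_iL_i}\,R/\sqrt\varepsilon)$. With bounded entries and a dense row, this saves a factor $\sqrt n$ over the fast gradient method.

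The natural goal of this line of work is the time $s\sum_i\sqrt{L_i}\,R/\sqrt\varepsilon$, the accelerated iteration count at the cost of a plain coordinate step. We show that one can go polynomially below it. A dense row bends $f$ in only one direction, yet the constants $L_i$ charge it to all $n$ coordinates. We replace their sum by
$$\Gamma=\max_{\|d\|\le1}\|\mathrm{Diag}(d)A\|_*\ \le\ \min\Big\{\|A\|_F,\ \sum_i\|a_i\|_\infty\Big\}.$$
Here $\|\cdot\|_*$ is the nuclear norm, the sum of the singular values. The two bounds follow by splitting the matrix into rows or into columns. With $\mathcal S=\mathrm{nnz}(A)+m+n$, our main result (Theorem 3.2) is the running time
$$\widetilde O\Big(\mathcal S+\mathcal S^{1/3}\Big(\frac{s\|A\|_*R}{\gamma}\Big)^{2/3}+\frac{s\,\Gamma R}{\sqrt{\gamma\varepsilon}}\Big). \tag{2}$$

The closest later work on (1) is by Podlipnova et al. [7]. When the normalization is redundant, they obtain sparse accelerated iterations with constants taken at the solution, but their bound is still a sum over coordinates. The coordinate methods of [8, 9] have bounds that grow with the row norms. For the unsmoothed problem, $\widetilde O(\varepsilon^{-2/3})$ matrix-vector products suffice when the rows have unit norm [10]. That exponent also appears in ball acceleration [11], and our amortization of the dual movement is related to the one in [10].

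For least squares, Agarwal et al. [12] combined envelopes with leverage scores. Dereziński and Sidford [13] obtained bounds in terms of averaged singular values for dense linear systems, where their results are stronger than ours. Our inner method has to keep sparsity and to handle entropy and box constraints. It borrows the anchor point from SVRG [14], the use of many momentum variables from [15], and the frequency-domain viewpoint from [16].

Section 2 constructs and analyses the inner method. Section 3 places it in an envelope for (1) and compares the resulting bounds. We count operations in exact real arithmetic. One operation may evaluate $\exp$ or $\ln$, or solve a scalar equation $\alpha z+\ln z=\alpha'$ (Lambert's function). The notation $\widetilde O$ hides powers of logarithms of the dimensions, scale parameters, accuracies and failure probability. Unmarked norms are Euclidean or spectral.

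## 2. Theoretical guarantees

Let $B\in\mathbb R^{m\times n}$ be nonzero, with columns $\beta_i$ and rows $B_j$. Put $M=BB^\top$ and $\|p\|_B^2=\|p\|^2+\|B^\top p\|^2$. In this section $\mathcal S=\mathrm{nnz}(B)+m+n$. Consider the problem
$$\min_{p\in\mathbb R^m}\ \tfrac12\|p\|_B^2+\sum_{j=1}^m\psi_j(p_j) \tag{3}$$
under the following conditions:

1. every column of $B$ has at most $s$ nonzeros;
2. every $\psi_j$ is proper, closed and convex;
3. the proximal map of $\psi_j$ costs $O(1)$ operations.

Denote the solution by $p_*$. Columns will be sampled according to the scores
$$\sigma_i=\beta_i^\top(I+M)^{-1/2}\beta_i .$$
Their sum is $\operatorname{tr}M(I+M)^{-1/2}$, so
$$\|B\|-1\le\sum_i\sigma_i\le\|B\|_*. \tag{4}$$

The method uses momentum on logarithmically many time scales, which is easiest to describe by linear filters. All sequences vanish at negative times, and $q$ denotes the delay $(qu)_t=u_{t-1}$. Given a power of two $\Omega\ge2$, let $K$ be the least integer with $4^{K-1}\ge2\Omega$, and put $\zeta=\Omega(1-q)$. With all sums over $l=0,\dots,K-1$, define
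$$U=1+\sum_l\frac{4^l\zeta}{\zeta+4^l},\qquad V=\frac{\sum_l(\zeta+4^l)^{-1}}{\sum_l4^{-l}},\qquad F=\sum_l\frac{2^l}{\zeta+4^l},\qquad G=\frac VF .$$

**Proposition 2.1.** *For complex $q$ with $|q|\le1$, and $r=\max\{1,|\zeta|\}$,*
$$\operatorname{Re}U\ge\frac r{16},\qquad |U-1|\le K|\zeta|,\qquad |F|\le\frac4{\sqrt r},\qquad |G|\le\frac{8K}{\sqrt r},$$
$$\operatorname{Re}V\ge\frac1{32r},\qquad |V|\le\frac Kr,\qquad |V-1|\le\frac{|\zeta|}r .$$
*If $\int$ denotes the average over the circle $|q|=1$, then for $x\ge0$*
$$\int\frac1r\le\frac K\Omega,\qquad \int\frac1{r^2+x}\le\frac2{\Omega\sqrt{1+x}}. \tag{5}$$

*Proof.* Since $\operatorname{Re}\zeta\ge0$, we have $|\zeta+4^l|\ge\max\{r,4^l\}$. This gives the upper bounds on $|U-1|$, $|V|$ and $|V-1|$ term by term. The bound on $|F|$ follows by summing two geometric series.

All summands have nonnegative real part. As $r\le2\Omega$, some index $l$ satisfies $r\le4^l<4r$. For this index $|\zeta+4^l|\le2\cdot4^l$, and hence
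$$\operatorname{Re}\frac1{\zeta+4^l}\ge\frac1{4^{l+1}},\qquad \operatorname{Re}\frac{4^l\zeta}{\zeta+4^l}\ge\frac{|\zeta|^2}{16r}.$$
This gives the bounds on $\operatorname{Re}U$ and $\operatorname{Re}V$. It also gives $\operatorname{Re}F\ge1/(8\sqrt r)$, and so the bound on $|G|$.

For $q=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$, we have $|\zeta|\ge2\Omega|\vartheta|/\pi$. Integration gives $\int1/r\le(1+\ln2\Omega)/(2\Omega)\le K/\Omega$. Using $r^2+x\ge(1+x+|\zeta|^2)/2$ and extending the integral to the real line bounds the second integral by $\pi/(2\Omega\sqrt{1+x})$. ∎

The four filters are therefore real rational functions of $q$, of degree at most $K$, without poles in the closed unit disc. Each acts as a causal convolution with an exponentially decaying kernel and can be realized with $O(K)$ state variables. The kernel of $F$ is nonnegative and has sum at most $2$.

In the listing below, $C_0\ge64$ is a sufficiently large absolute integer constant.

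> **Algorithm 1. One epoch of the inner method**
>
> **Input:** $p_0\in\mathbb R^m$ and numbers $\bar\sigma_i\ge\sigma_i$.
>
> Put $\Sigma=\sum_i\bar\sigma_i$, $\pi_i=\bar\sigma_i/\Sigma$ and $g=(I+M)p_0$.
>
> Let $\Omega\ge2$ be the least power of two with $\Omega\ge C_0K^2(1+\Sigma)$. Put $T=C_0K^3\Omega$ and $\eta=1/(32K)$.
>
> Let $h_j\in\{1,2,4,\dots,\Omega\}$ be largest with $h_j\sqrt s\,\|B_j\|\le\eta\Omega/2$. If there is no such value, put $h_j=1$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. *Coordinate steps.* For each $j$ such that $h_j$ divides $t$, set $u_{t',j}=z$ on the block $t'\in J=\{t,\dots,t+h_j-1\}$, where $z$ solves
> $$0\in g_j+\frac1{h_j}\sum_{t'\in J}\big[(Uu)_{t',j}+y_{t'-h_j,j}\big]+\partial\psi_j(p_{0,j}+z).$$
> 2. *Column step.* Draw $i\sim\pi$ and set $d_t=\pi_i^{-1}\langle\beta_i,(Fu)_t\rangle\,\beta_i$ and $y_t=(Gd)_t$.
>
> **Return** $p_+=p_0+\frac1T\sum_{t<T}u_t$.

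Step 1 uses only values of $y$ from before time $t$. The sum in it is affine in $z$, with slope $\langle\mathbf 1_J,U\mathbf 1_J\rangle$. This slope is positive by Parseval's identity, because $\operatorname{Re}U>0$. Thus $z$ is obtained from one proximal map.

**Theorem 2.2.** *Algorithm 1 satisfies $\mathbb E\|p_+-p_*\|_B^2\le\frac14\|p_0-p_*\|_B^2$.*

*Proof.* Put $u_*=p_*-p_0$ and $\Delta=\|u_*\|_B$. Let $e_t=u_t-u_*$ for $0\le t<T$, and $e_t=0$ otherwise. Write $\hat e=\sum_te_tq^t$. For $x\in\mathbb C^m$ define
$$|x|_r^2=r\|x\|^2+r^{-1}\|B^\top x\|^2,\qquad\text{and let}\qquad X^2=\int|\hat e|_r^2 .$$
Inner products of sequences are summed over time. The letter $C$ denotes absolute constants that do not depend on $C_0$.

*Delays.* Let $Q=\mathrm{Diag}(q^{h_j})$. We claim that on the unit circle
$$\|B^\top(I-Q^*)x\|\le\eta|\zeta|\,\|x\|. \tag{6}$$
The vector $x'=(I-Q^*)x$ satisfies $|x'_j|\le h_j|\zeta||x_j|/\Omega$. By (4), $\|B\|\le1+\Sigma\le\eta\Omega/2$. Hence the coordinates with $h_j=1$ contribute at most half of the right side of (6).

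For the other coordinates we use
$$\|B^\top x'\|^2\le s\sum_j\|B_j\|^2|x'_j|^2,$$
which is the Cauchy–Schwarz inequality applied in each column. By the choice of $h_j$, they contribute at most the other half. This proves (6), which in turn gives $|Q^*x|_r^2\le2|x|_r^2$.

*Monotonicity.* Optimality of $p_*$ means that $-g_j-[(I+M)u_*]_j\in\partial\psi_j(p_{*,j})$. Compare this with the inclusion in step 1, using monotonicity of $\partial\psi_j$. The error $e_{t,j}$ is constant on each block, and the blocks tile $[0,T)$. Summing over blocks and coordinates gives
$$\big\langle e,\ Uu+Qy-\chi\,(I+M)u_*\big\rangle\le0,$$
where $\chi_t=1$ for $t\ge0$.

Write $d_t=M(Fu)_t+\xi_t$ for $0\le t<T$, and put $\xi_t=0$ otherwise. The $\xi_t$ are martingale differences, because $(Fu)_t$ is fixed before the draw at time $t$. On $[0,T)$ we have $y=VMu+G\xi$ and $u=e+\chi u_*$. Put $Z=UI+VQM$. All these operators are causal, so
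$$\langle e,Ze\rangle\le-\langle e,(Z-I-M)\chi u_*\rangle-\langle e,QG\xi\rangle. \tag{7}$$
We estimate the three terms by Parseval's identity.

*The left side.* Write $Z=UI+VM+V(Q-I)M$. Proposition 2.1 and (6) give
$$\operatorname{Re}\hat e^*Z\hat e\ \ge\ \tfrac1{32}|\hat e|_r^2-K\eta\|\hat e\|\,\|B^\top\hat e\|\ \ge\ \tfrac1{64}|\hat e|_r^2 .$$
Hence $\langle e,Ze\rangle\ge X^2/64$.

*The initial error.* Since $Z=I+M$ at $q=1$, the sequence $(Z-I-M)\chi u_*$ is square summable. Its transform is $\Omega\zeta^{-1}(Z-I-M)u_*$. Moreover,
$$\frac{|\hat e^*(Z-I-M)u_*|}{|\zeta|}\le K\|\hat e\|\|u_*\|+\frac{\|B^\top\hat e\|\,\|B^\top u_*\|}r+\frac{K\eta}r\|\hat e\|\,\|B^\top u_*\|\le\frac{3K\Delta}{\sqrt r}\,|\hat e|_r .$$
By (5), the first term on the right of (7) is at most $3K^{3/2}\Omega^{1/2}\Delta X$.

*The noise.* The norm dual to $|\cdot|_r$ has matrix $r(r^2I+M)^{-1}$. The bounds on $G$ and $Q^*$ therefore give
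$$|\langle e,QG\xi\rangle|\le12KXY,\qquad\text{where}\quad Y^2=\int\hat\xi^*(r^2I+M)^{-1}\hat\xi .$$
Substituting the three estimates into (7) yields
$$X^2\le C(K^3\Omega\Delta^2+K^2Y^2). \tag{8}$$

Martingale differences are orthogonal, so (5) gives
$$\mathbb EY^2\le\frac2\Omega\sum_{t<T}\mathbb E\,\xi_t^\top(I+M)^{-1/2}\xi_t\le\frac2\Omega\sum_{t<T}\mathbb E\sum_{i:\,\pi_i>0}\frac{\sigma_i}{\pi_i}\langle\beta_i,(Fu)_t\rangle^2\le\frac{2\Sigma}\Omega\,\mathbb E\sum_{t<T}\|B^\top(Fu)_t\|^2 .$$
On $[0,T)$ we have $Fu=Fe+(F\chi)u_*$. Since $|F|^2\le16/r$ and $0\le(F\chi)_t\le2$, the last sum is at most $32X^2+8T\Delta^2$. With the choice of $\Omega$ and $T$, inequality (8) becomes
$$\mathbb EX^2\le\frac C{C_0}\big(T\Delta^2+\mathbb EX^2\big).$$
The epoch has finitely many outcomes, so $\mathbb EX^2$ is finite. For $C_0\ge2C$ we conclude that $\mathbb EX^2\le2CT\Delta^2/C_0$.

*Averaging.* Let $\phi=\sum_{t<T}q^t$. Then $p_+-p_*=T^{-1}\int\bar\phi\,\hat e$. We have $\|\hat e\|_B^2\le r|\hat e|_r^2$ and $|\phi|\le2\Omega/|\zeta|$. Splitting the circle according to whether $|\zeta|\le1$ gives
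$$\|p_+-p_*\|_B^2\le\frac{X^2}{T^2}\int r|\phi|^2\le\frac{X^2}{T^2}(T+4K\Omega)\le\frac{2X^2}T .$$
Taking expectations and $C_0\ge16C$ completes the proof. ∎

We turn to the algorithmic complexity of an epoch.

**Proposition 2.3.** *Algorithm 1 can be executed in $\widetilde O(\mathcal S+s\Sigma+s\|B\|_*)$ operations. A coordinate step costs $\widetilde O(1)$ and a column step costs $\widetilde O(s)$.*

*Proof.* For each $j$, store $u_{t,j}$, the states of the filters $U,F,G$, and the running sums of $u_{t,j}$, $(Uu)_{t,j}$ and $y_{t,j}$. This is a vector of length $O(K)$. While coordinate $j$ is untouched, the vector is multiplied at each step by one fixed matrix.

Precompute the powers of this matrix with exponents $1,2,4,\dots$ up to $T$. Any coordinate can then be advanced by any number of steps in $O(K^3)$ operations, and we advance it only when it is needed.

A column step touches at most $s$ coordinates. A coordinate step touches one, and two trial advances determine the affine function in step 1. Grouping coordinates by $h_j$ lists those due at time $t$ without a scan. Initialization and output cost $\widetilde O(\mathcal S)$.

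There are $T=\widetilde O(1+\Sigma)$ column steps. The definition of $h_j$ gives $\Omega/h_j\le1+4\sqrt s\,\|B_j\|/\eta$. So there are $\widetilde O(m+\sqrt s\sum_j\|B_j\|)$ coordinate steps.

It remains to bound this sum. By the singular value decomposition, $B_{ji}=\langle x_j,x'_i\rangle$ for vectors with $\sum_j\|x_j\|^2=\sum_i\|x'_i\|^2=\|B\|_*$. Hence
$$\sum_j\|B_j\|\le\sum_j\|x_j\|\Big(\sum_{i:\,B_{ji}\ne0}\|x'_i\|^2\Big)^{1/2}\le\sqrt s\,\|B\|_* .\qquad∎$$

The scores can be estimated by the method itself. We use the known technique of combining random projections [17] with a decreasing regularization, as in [12].

**Theorem 2.4.** *Let $p_0\in\mathbb R^m$ and $\tau,\delta\in(0,1)$. With probability at least $1-\delta$, a point $p$ satisfying $\|p-p_*\|_B\le\tau\|p_0-p_*\|_B$ is found in*
$$\widetilde O(\mathcal S+s\|B\|_*)$$
*operations. The hidden logarithms involve only $m,n,\|B\|_F,1/\tau$ and $1/\delta$.*

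*Proof.* Suppose first that upper bounds on the scores are available, with $\Sigma=O(1+\|B\|_*)$. By Theorem 2.2 and Markov's inequality, $O(\log(2/(\tau\delta)))$ epochs suffice. Proposition 2.3 gives the time bound.

To find such bounds, let $k_0\ge0$ be least with $4^{k_0}\ge\|B\|_F^2$. The scores of $2^{-k}B$ are
$$\sigma_i^{(k)}=2^{-k}\beta_i^\top(4^kI+M)^{-1/2}\beta_i .$$
They satisfy $\sigma_i^{(k_0)}\le4^{-k_0}\|\beta_i\|^2$ and $\sigma_i^{(k-1)}\le4\sigma_i^{(k)}$. For $0\le x\le4^{k_0}$ and $0\le k\le k_0$,
$$\frac1{4\sqrt{4^k+x}}\le\sum_{l=k}^{k_0}\frac{2^l}{4^l+x}\le\frac6{\sqrt{4^k+x}} .$$
For the lower bound, keep the first term with $4^l\ge x$. For the upper bound, sum two geometric series. Consequently $\sigma_i^{(k)}$ is within absolute constant factors of $\sum_{l=k}^{k_0}2^{l-k}\ell_{il}$, where $\ell_{il}=\beta_i^\top(4^lI+M)^{-1}\beta_i$.

Proceed for $k=k_0,\dots,0$. At stage $k$ we have upper bounds on $\sigma^{(k)}$ with sum $O(1+\|B\|_*)$. So the first paragraph, applied to $2^{-k}B$ with linear $\psi_j$, solves systems in $4^kI+M$ within the claimed time.

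Draw a vector $\omega\in\{\pm1\}^{n+m}$ of independent uniform signs, and let
$$y=(4^kI+M)^{-1}[\,B\ \ 2^kI\,]\,\omega .$$
Then $\langle\beta_i,y\rangle$ is the inner product of $\omega$ with a fixed vector of squared length $\ell_{ik}$. By the Johnson–Lindenstrauss lemma for signs [18], $O(\log(2n(k_0+1)/\delta))$ draws suffice for the root mean square of these values to lie in $(1\pm0.1)\sqrt{\ell_{ik}}$ for all $i$.

In the norm defined by $4^kI+M$, each $y$ has length at most $\sqrt{m+n}$. We compute it with error at most $0.1$ in this norm. This changes $\langle\beta_i,y\rangle$ by at most $0.1\sqrt{\ell_{ik}}$.

We thus obtain all $\ell_{ik}$, and hence all $\sigma_i^{(k)}$, up to absolute constant factors. Fixed multiples of these estimates serve as the upper bounds for the next stage, and after stage $0$ for $B$ itself. A union bound over all stages and calls finishes the proof. ∎

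Theorem 2.4 has uses apart from SoftMax. Let $W$ be a data matrix with $s$-sparse rows. Taking $B=W^\top/\sqrt\mu$ solves the elastic net, and nonnegative or box-constrained least squares with regularizer $\frac\mu2\|p\|^2$, in time $\widetilde O(\mathcal S+s\|W\|_*/\sqrt\mu)$. The nuclear norm never exceeds the sum of the row norms or the sum of the column norms. These two sums govern the accelerated primal and dual coordinate methods.

## 3. Application to the SoftMax problem

We return to (1) and put $\rho=\max_j\|A_j\|>0$. Assume that we know a number $R$ for which some point $x_*$ satisfies
$$\|x_0-x_*\|\le R,\qquad f(x_*)\le\inf f+\varepsilon/2 .$$
In particular $f$ is bounded below, so $b$ lies in the convex hull of the rows.

Dividing $A,b,c$ and $\varepsilon$ by $\gamma$, we take $\gamma=1$ in the algorithms and proofs. Let $p(x)$ be the probability vector proportional to $\exp(Ax+c)$. We use three properties.

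1. The gradient $\nabla f(x)=A^\top p(x)-b$ has norm at most $2\rho$ and is $\rho^2$-Lipschitz.
2. The Bregman divergence of $f$ is a Kullback–Leibler divergence, and so it dominates the squared Hellinger distance:
$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle=\mathrm{KL}\big(p(y)\,\|\,p(x)\big)\ge\big\|\sqrt{p(x)}-\sqrt{p(y)}\big\|^2 .$$
3. The function $d\mapsto\|\mathrm{Diag}(d)A\|_*$ is a seminorm. It is nondecreasing in each $|d_j|$ and is at most $\Gamma\|d\|$. In particular $\|A\|_*\le\sqrt m\,\Gamma$.

The auxiliary problem of the envelope is to minimize
$$\tilde f(y)=f(y)+\frac1{2\lambda}\|y-\tilde x\|^2 .$$
Denote its solution by $\bar y$, and put $\bar p=p(\bar y)$. This problem can be solved quickly once an entrywise upper bound on $\bar p$ is known.

**Proposition 3.1.** *Let $w\in\mathbb R^m$ be positive, and let $\tau,\delta>0$. There is a procedure with the following properties, which hold with probability at least $1-\delta$. It stops after*
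$$\widetilde O\big(\mathcal S+s\sqrt\lambda\,\|\mathrm{Diag}(\sqrt w)A\|_*\big)$$
*operations. If $\bar p\le w$, its output $y$ satisfies $\|\nabla\tilde f(y)\|\le\tau$. The hidden logarithms involve $m,n,\lambda\rho^2,\|w\|_1,1/(\tau\sqrt\lambda)$ and $1/\delta$.*

*Proof.* For $\nu\in\mathbb R$, let $p^\nu$ minimize, over the box $0\le p\le w$, the function
$$\Psi_\nu(p)=\sum_jp_j\ln p_j-\langle A\tilde x+c,p\rangle+\frac\lambda2\|A^\top p-b\|^2+\nu\langle\mathbf 1,p\rangle .$$
Substitute $p_j=\sqrt{w_j}\,z_j$. On the box, the second derivative of $p_j\ln p_j$ with respect to $z_j$ is at least $1$. The problem therefore has the form (3) with $B=\sqrt\lambda\,\mathrm{Diag}(\sqrt w)A$. Its proximal maps reduce to Lambert's function and clipping.

In the original variables the norm $\|\cdot\|_B$ becomes
$$\|d\|_w^2=\sum_jd_j^2/w_j+\lambda\|A^\top d\|^2 .$$
In this norm the squared diameter of the box is at most $\|w\|_1+\lambda\rho^2\|w\|_1^2$. So Theorem 2.4 computes $p^\nu$ to any accuracy $\tau'$ in the stated time, up to logarithms of $1/\tau'$.

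Put $y(p)=\tilde x-\lambda(A^\top p-b)$, so that $\bar y=y(\bar p)$. Direct differentiation shows that $\nabla\Psi_{\bar\nu}(\bar p)=0$ for
$$\bar\nu=\ln\sum_j\exp([A\bar y]_j+c_j)-1 .$$
Since $\|\bar y-\tilde x\|\le2\lambda\rho$, the number $\bar\nu$ lies within $2\lambda\rho^2$ of the same expression evaluated at $\tilde x$.

Suppose that $\bar p\le w$. Then $p^{\bar\nu}=\bar p$. Adding the strong convexity inequalities for $\Psi_\nu$ and $\Psi_{\bar\nu}$ gives
$$\|p^\nu-\bar p\|_w^2\le(\bar\nu-\nu)\big(\langle\mathbf 1,p^\nu\rangle-1\big). \tag{9}$$
Also $|\langle\mathbf 1,d\rangle|\le\kappa\|d\|_w$ for all $d$, where $\kappa=\sqrt{\|w\|_1}$.

Bisect the known interval for $\bar\nu$. At its midpoint $\nu$, compute $p$ with $\|p-p^\nu\|_w\le\tau'$. There are three cases.

- If $|\langle\mathbf 1,p\rangle-1|\le\kappa\tau'$, stop. By (9), $\|p^\nu-\bar p\|_w^2\le4\lambda\rho^2\kappa\tau'$.
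- If the interval is shorter than $\tau'$, stop. By (9), $\|p^\nu-\bar p\|_w\le\kappa\tau'$.
- Otherwise the sign of $\langle\mathbf 1,p^\nu\rangle-1$ is known. By (9), it determines which half contains $\bar\nu$.

Return $y=y(p)$. Then
$$\|\nabla\tilde f(y)\|\le(\rho^2+1/\lambda)\|y-\bar y\|\le(\rho^2+1/\lambda)\sqrt\lambda\,\|p-\bar p\|_w .$$
It is therefore enough to take $\tau'$ inverse polynomial in the listed parameters. The number of bisection steps is logarithmic whether or not $\bar p\le w$. ∎

The choice $w=\mathbf 1$ is always valid, but it gives $\|A\|_*$ in place of $\Gamma$. Our envelope guesses $w$ from the previous iterate and enlarges the guess until the answer passes a direct check. Its weights grow geometrically from a positive value, which keeps the average change of $p$ per step small.

> **Algorithm 2. Accelerated envelope for SoftMax**
>
> **Input:** $x_0,R,\varepsilon$ and an integer $N\ge1$.
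>
> Put $\alpha_k=\frac R{2\rho}(1+1/N)^k$. Let $\widetilde N\ge0$ be the first index with $\alpha_{\widetilde N}\ge4R^2/\varepsilon$.
>
> Put $v_0=x_0$ and $\theta_0=\min\{1,\varepsilon\}/m$.
>
> **For** $k=0,\dots,\widetilde N-1$:
>
> 1. Set
> $$\lambda_k=\frac{\alpha_k}{N(N+1)},\qquad\tilde x_k=\frac{Nv_k+x_k}{N+1},\qquad\tau_k=\min\Big\{\frac{NR}{\alpha_k\sqrt{\widetilde N}},\ \frac{\sqrt{\theta_0}}{\rho\lambda_k}\Big\}.$$
> Let $\tilde f_k$ be the auxiliary function for $\lambda_k$ and $\tilde x_k$.
> 2. For $\theta=\theta_0,2\theta_0,4\theta_0,\dots$, run Proposition 3.1 with $w=2p(v_k)+\theta\mathbf 1$ and $\tau=\tau_k$. Let $v_{k+1}$ be the first output with $\|\nabla\tilde f_k(v_{k+1})\|\le\tau_k$.
> 3. Set $x_{k+1}=x_k-\frac{\alpha_k}N\nabla f(v_{k+1})$.
>
> **Return** $v_{\widetilde N}$.

**Theorem 3.2.** *Under the assumptions of this section, there is a randomized method whose output $v$ always satisfies $f(v)\le f(x_*)+\varepsilon/2$. With probability at least $1-\delta$, it stops within the time bound (2).*

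*If $x_*$ is an exact minimizer, the last term of (2) can be replaced by*
$$\frac{s\,\Gamma_*R}{\sqrt{\gamma\varepsilon}}+\frac{s\,\Gamma R}\gamma,\qquad\text{where}\quad\Gamma_*=\big\|\mathrm{Diag}\big(\sqrt{p(x_*)}\big)A\big\|_* .$$
*The hidden logarithms involve $m,n,\rho R/\gamma,\gamma/\varepsilon$ and $1/\delta$.*

*Proof.* *Convergence.* Define
$$\Phi_k=\alpha_k\big(f(v_k)-f(x_*)\big)+\tfrac12\|x_k-x_*\|^2,\qquad D_k=\mathrm{KL}\big(p(v_{k+1})\,\|\,p(v_k)\big).$$
Fix $k$, and write $a=\alpha_k/N$, $v=v_{k+1}$ and $g=\nabla f(v)$. Then $\alpha_{k+1}=\alpha_k+a$, $a^2=\lambda_k\alpha_{k+1}$, and
$$a(x_k-x_*)=\alpha_{k+1}(\tilde x_k-v)+\alpha_k(v-v_k)+a(v-x_*).$$
Property 2 gives $\langle g,v-v_k\rangle=f(v)-f(v_k)+D_k$. Convexity gives $\langle g,v-x_*\rangle\ge f(v)-f(x_*)$. Expanding $\|x_{k+1}-x_*\|^2$, we obtain
$$\Phi_{k+1}+\alpha_kD_k-\Phi_k\le\frac{a^2}2\|g\|^2+\alpha_{k+1}\langle g,v-\tilde x_k\rangle\le\frac{a^2}2\|\nabla\tilde f_k(v)\|^2\le\frac{R^2}{2\widetilde N}.$$
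Property 1 gives $\Phi_0\le\frac32R^2$. Hence, for every $k\le\widetilde N$,
$$\Phi_k+\sum_{l<k}\alpha_lD_l\le2R^2 . \tag{10}$$
At $k=\widetilde N$ this proves the accuracy claim.

For the time bound we may assume $\widetilde N\ge1$. Then $\alpha_{\widetilde N}\le8R^2/\varepsilon$ and $\widetilde N=\widetilde O(N)$. Since $f(v_k)\ge f(x_*)-\varepsilon/2$, inequality (10) also bounds the total movement:
$$\sum_k\alpha_kD_k\le6R^2 . \tag{11}$$

*Cost of one step.* Let $\bar y_k$ minimize $\tilde f_k$, and put $\bar p_k=p(\bar y_k)$. Work on the event that all calls to Proposition 3.1 succeed. A trial is accepted at the latest when $\bar p_k\le w$, which certainly holds for $\theta\ge1$. So there are only logarithmically many trials, and a union bound over all calls costs only logarithms.

The accepted point satisfies $\|v_{k+1}-\bar y_k\|\le\lambda_k\tau_k\le\sqrt{\theta_0}/\rho$. Properties 1 and 2 then give, entrywise,
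$$\sqrt{\bar p_k}\le\sqrt{p(v_k)}+\sqrt{D_k}+\sqrt{\theta_0},\qquad\text{so}\qquad\bar p_k\le2p(v_k)+4(D_k+\theta_0).$$
Every value of $\theta$ that was tried is therefore at most $8(D_k+\theta_0)$.

Put $\Gamma_k=\|\mathrm{Diag}(\sqrt{p(v_k)})A\|_*\le\Gamma$. By property 3, step $k$ costs
$$\widetilde O\Big(\mathcal S+s\sqrt{\lambda_k}\,\big(\Gamma_k+\Gamma\min\{1,\sqrt\varepsilon\}+\sqrt{D_k}\,\|A\|_*\big)\Big). \tag{12}$$

*Total cost.* We have $\sqrt{\lambda_k}\le\sqrt{\alpha_k}/N$. Summing a geometric series, and applying the Cauchy–Schwarz inequality to (11), gives
$$\sum_k\sqrt{\lambda_k}\le3\sqrt{\alpha_{\widetilde N}}\le\frac{9R}{\sqrt\varepsilon},\qquad\sum_k\sqrt{\lambda_kD_k}\le\frac{R\sqrt{6\widetilde N}}N .$$
The sum of (12) over all steps is therefore
$$\widetilde O\Big(N\mathcal S+\frac{s\|A\|_*R}{\sqrt N}+\frac{s\,\Gamma R}{\sqrt\varepsilon}\Big).$$
Take $N$ within a factor two of $1+(s\|A\|_*R/\mathcal S)^{2/3}$. Restoring $\gamma$ gives (2).

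This value of $N$ need not be known. It is $O(1+(s\rho R)^{2/3})$, because $\|A\|_*\le m\rho$. Interleave runs for all powers of two in that range and return the first output. Every run that terminates is correct.

Finally, let $x_*$ be an exact minimizer. Property 2 and (10) give
$$\big\|\sqrt{p(v_k)}-\sqrt{p(x_*)}\big\|^2\le f(v_k)-f(x_*)\le2R^2/\alpha_k .$$
By property 3, $\Gamma_k\le\Gamma_*+\Gamma R\sqrt{2/\alpha_k}$. Substituting this in (12) and using $\sum_k\sqrt{\lambda_k/\alpha_k}\le\widetilde N/N$ proves the second claim. ∎

**Corollary 3.2.1.** *Suppose that $|A_{ji}|\le1$ and $2\le m\le sn$. With probability at least $1-\delta$, the function (1) is minimized to accuracy $\varepsilon$ in time*
$$\widetilde O\Big(sn+s^{4/3}n\Big(\frac R\gamma\Big)^{2/3}+\frac{s^{3/2}\sqrt n\,R}{\sqrt{\gamma\varepsilon}}\Big).$$
*If the nonsmooth function $\max_j([Ax]_j+c_j)-\langle b,x\rangle$ has a minimizer within distance $R$ of $x_0$, it is minimized to accuracy $\varepsilon$ in time*
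$$\widetilde O\Big(sn+s^{4/3}n\Big(\frac R\varepsilon\Big)^{2/3}+\frac{s^{3/2}\sqrt n\,R}\varepsilon\Big).$$

*Proof.* Here $\mathcal S=O(sn)$, $\|A\|_*\le\sum_i\|a_i\|\le\sqrt s\,n$ and $\Gamma\le\|A\|_F\le\sqrt{sn}$. This gives the first claim.

For the second, take $\gamma=\varepsilon/(2\ln m)$. Then $f$ exceeds the nonsmooth function by an amount between $0$ and $\varepsilon/2$. So the minimizer of the nonsmooth function can serve as $x_*$ in Theorem 3.2. ∎

Table 1 compares the methods in the setting of the corollary, with dense rows allowed. Logarithms and the cost of reading the input are omitted. In the bound from [7], $\varkappa_i$ is a known upper bound on $\sum_jp_j(x_*)A_{ji}^2$.

| Method | Iteration cost | Total cost | Source |
|---|---|---|---|
| Fast gradient method | $sn$ | $sn^{3/2}R/\sqrt{\gamma\varepsilon}$ | see [1] |
| Accelerated coordinate method | $m+n$ | $(m+n)\,nR/\sqrt{\gamma\varepsilon}$ | [4, 5] |
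| Catalyst coordinate method | $s$ | $snR/\sqrt{\gamma\varepsilon}$ | [1] |
| Sum-exp coordinate method | $s$ | $snR/\gamma+s\sum_i\sqrt{\varkappa_i}\,R/\sqrt{\gamma\varepsilon}$ | [7] |
| Algorithms 1 and 2 | $s$, amortized | $s^{4/3}n(R/\gamma)^{2/3}+s^{3/2}\sqrt n\,R/\sqrt{\gamma\varepsilon}$ | this paper |

*Table 1. Complexity bounds for the sparse SoftMax problem.*

Relative to the Catalyst coordinate method, the bound improves by the factor
$$\min\Big\{\sqrt{n/s},\ \Big(\frac R{s\gamma}\Big)^{1/3}\sqrt{\gamma/\varepsilon}\Big\}.$$

The comparison extends to general entries. Since $\|A\|_*\le\sqrt s\sum_i\|a_i\|_\infty$, Young's inequality bounds the middle term of (2) by $s\mathcal S+s\sum_i\|a_i\|_\infty R/\gamma$. So for $\varepsilon\le\gamma$, the bound (2) never exceeds the target $s\sum_i\sqrt{L_i}\,R/\sqrt\varepsilon$ from the introduction, up to logarithms and an additive $s\mathcal S$. Likewise $\Gamma_*\le\sum_i\sqrt{\varkappa_i}$.

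The following family shows that these gaps can be polynomial, with rows of every density present. Let $n$ be a power of two. For each $l=0,\dots,\log_2n$, include a layer of $2^l$ rows, namely the indicators of an arbitrary partition of the columns into equal parts. Then $s=1+\log_2n$.

Choose a positive probability vector $p$ that gives mass $1/s$ to each layer. Put $b=A^\top p$ and $c=\gamma\ln p-Ax_*$ for an arbitrary $x_*$, which is then a minimizer. The fully dense row alone forces $\varkappa_i\ge1/s$. Thus the accuracy-dependent terms of [1] and [7] are both linear in $n$, while ours is $\widetilde O(\sqrt n)\,R/\sqrt{\gamma\varepsilon}$.

## 4. Conclusion

For SoftMax functions with sparse columns, coordinate smoothness does not determine what cheap iterations can achieve. Sampling by the scores $\sigma_i$, with momentum on all time scales, replaces a sum of coordinate constants by a sum of singular values. An envelope that controls the movement of the dual variable transfers this gain to the SoftMax function. In the regime studied in [1], it removes a further factor $\sqrt{n/s}$ from the accuracy-dependent term.

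The results are upper bounds in exact arithmetic. Their logarithmic factors are large, and we have not run numerical experiments. When the rows are sparse as well, the methods of [8, 9] can be faster. The middle term of (2) arises because the sampling distribution is rebuilt at every outer step, and we do not know whether it can be removed.
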